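\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\x}{\mathbf x}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Refining Chunk-LRU under Viewing Abandonment:\\ When Does a Finer Split Pay Off?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Most viewers leave a video before its end. Chunk-LRU exploits this by applying Least Recently Used replacement to chunks instead of files. Maggi, Gkatzikis, Paschos and Leguay proved that finer chunks lower its core network traffic, assuming Che's approximation, independent requests, equal file sizes and a sufficient condition on the audience retention rates. We give a necessary and sufficient condition for the actual algorithm. It covers all file sizes up to the cache size, and every finite trace or stationary workload whose sessions watch a prefix and are served one at a time. For splits that are shared by all videos and avoid atoms of the watch-time, refinement never increases traffic if and only if, under every split, the size-weighted miss rate is non-increasing from chunk to chunk. For independent requests, smooth retention rates and large replicated catalogs, the question is decided by the sign of an explicit constant whenever it is nonzero. We also show that cutting every video in half can multiply the traffic by an arbitrarily large factor. Finally, under Che's approximation and for smooth, strictly decreasing retention rates, we prove that no further condition is needed if each video may lengthen its first chunk. The optimal file-dependent split is then one head chunk followed by infinitesimal ones.
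\end{abstract}

\section{Introduction}

Video caches reduce the traffic on the core network by keeping popular content close to the users. Since viewers often abandon a video early, a cache that fetches whole files spends bandwidth and memory on bytes that nobody watches. The \emph{chunk-LRU} policy of Maggi et al.~\cite{maggi} limits this waste. It cuts each video into chunks, fetches a chunk only when a viewer reaches it, and evicts chunks in LRU order.

Smaller chunks waste fewer bytes, but they have a second effect. The end of a long chunk is refreshed by every viewer who enters that chunk. Once it becomes a chunk of its own, it is refreshed less often and may be missed more often. The main theorem of \cite{maggi} gives a sufficient condition for the first effect to prevail, within Che's approximation.

In this paper we address two questions: $i$) \textit{Exactly when does refinement help the actual algorithm?} and $ii$) \textit{How should videos be split when it does not?}

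\subsection{Related Work}

The closest work is \cite{maggi}. Its Theorem 2 is recalled in Section~\ref{sec:che}. Its Corollary 3 deduces, under the same condition, that infinitesimal chunks are optimal, and its Remark 1 leaves file-dependent splits open. We know of no later strengthening of these results. Other forms of partial caching include prefix caching \cite{sen}, segments of growing size \cite{wu}, optimized chunk boundaries in information-centric networks \cite{wang}, and an LRU variant that admits one chunk per request \cite{glru}.

In virtual memory, it has long been known that smaller pages can increase the transferred volume on particular reference strings \cite{hatfield,madnick}. Our concern is to characterize this anomaly for prefix requests, and to show how it arises in steady state under independent requests.

The characteristic time approximation is due to Fagin \cite{fagin} and Che et al.~\cite{che}. It has been justified for large caches in many settings \cite{fricker,jiang}, recently including caches of conversation prefixes \cite{gao}. Convergence of miss rates does not decide whether \emph{every} refinement helps, because a refinement can change the traffic by less than the approximation error. Section~\ref{sec:ex} gives a case where the approximation answers this question wrongly.

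Our proofs use the stack distance of Mattson et al.~\cite{mattson}, the usual concentration argument for the characteristic time \cite{fricker,jiang}, Chebyshev's association inequality, and the single-crossing method of Karlin and Novikoff \cite{karlin}.

\subsection{Main contributions}

All results concern the viewing abandonment model of Section~\ref{sec:model}, with sessions served one at a time.
\begin{itemize}
\item For finite traces and stationary workloads, we give a necessary and sufficient condition for refinement of a common split never to increase the actual traffic (Theorem~\ref{th:exact}).
\item For independent requests and large replicated catalogs, we make this condition explicit, up to a boundary case (Theorem~\ref{th:irm}). When it fails, the loss can be unbounded (Proposition~\ref{pr:loss}).
\item Under Che's approximation, we weaken the condition of \cite{maggi} (Theorem~\ref{th:beta}). For strictly decreasing retention rates we remove it, by lengthening the first chunk of each video (Theorem~\ref{th:head}).
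\item In that last setting we find the optimal file-dependent split, and decide exactly when infinitesimal chunking is optimal (Theorem~\ref{th:opt}).
\end{itemize}
The proofs are in the Appendix.

\section{System Model}\label{sec:model}

The catalog has $M$ videos of sizes $S_i$, with $S=\max_iS_i$. Positions within a video are normalized to $[0,1]$. We fix a tail drop factor $\nu\in(0,1]$. The part of a video beyond $\nu$ is fetched as it is watched and is never cached. The cacheable volume is $V=\nu\sum_iS_i$, and the cache size satisfies $S\le C<V$.

\subsection{Chunk-LRU under Viewing Abandonment}

A \emph{split} $\x$ assigns to each video $i$ finitely many cuts $0=x_{i,0}<\dots<x_{i,N_i}=\nu$. Chunk $k$ is $[x_{i,k-1},x_{i,k})$ and has length $\Delta x_{i,k}$. The split is \emph{common} if the cuts do not depend on $i$, and we then drop this index. We call $\x'$ a \emph{sub-split} of $\x$, written $\x\subset\x'$, if it contains all the cuts of $\x$. We write $\lfloor\tau\rfloor_\x$ for the last cut at or before $\tau$ in the video considered.

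A \emph{session} $(i,b)$ watches video $i$ from its start up to the watch-time $b\in(0,1]$. It requests, in playback order, the chunks with $x_{i,k-1}<b$. A requested chunk becomes the most recently used one. If it is absent, it is fetched in full, and the least recently used chunks are evicted until it fits. Each session is served before the next one begins.

\subsection{Workloads and Traffic}

A \emph{workload} is either a finite sequence of sessions applied to an empty cache, or a two-sided stationary sequence of sessions. In the first case we tag a uniformly chosen session. In the second we tag session $0$, and the cache is in steady state: it holds the longest prefix of the recency list that fits. Cuts in $(0,\nu)$ are always chosen outside the at most countably many atoms of the tagged watch-time. For continuous retention rates this is no restriction.

Let $\mu_{i,k}(\x)$ be the probability that the tagged session requests chunk $k$ of video $i$ and misses. The traffic per session is
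\begin{equation}\label{eq:B}
B(\x)=B_0+\sum_iS_i\sum_k\Delta x_{i,k}\,\mu_{i,k}(\x),
\end{equation}
where the tail traffic $B_0$ does not depend on $\x$. For a common split, the \emph{size-weighted miss rate} of chunk $k$ is
\[
\mu_k(\x)=\sum_iS_i\,\mu_{i,k}(\x).
\]

\subsection{Independent Requests and Che's Approximation}\label{sec:che}

In the Independent Reference Model (IRM), sessions are i.i.d. Video $i$ is chosen with probability $p_i$, where $p_1\ge\dots\ge p_M>0$. Its \emph{audience retention rate} is $R_i(\tau)=\Pr(b>\tau\mid i)$ for $\tau<1$. Under the IRM we always assume that $R_i$ extends to a $C^1$ function on $[0,1]$ and is positive on $[0,\nu)$. We set
\[
\lambda_i(\tau)=p_iR_i(\tau),\qquad \av f=\sum_iS_i\int_0^\nu f_i(\tau)\,d\tau .
\]

A \emph{rate profile} is a family $\rho$ of measurable functions with $\lambda_i\le\rho_i\le p_i$. The split $\x$ has profile $\rho^\x_i(\tau)=\lambda_i(\lfloor\tau\rfloor_\x)$. Infinitesimal chunking has profile $\lambda$. Che's approximation defines the characteristic time $t(\rho)$ as the root of
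\[
F_\rho(t):=\av{1-e^{-\rho t}}=C,
\]
and predicts the traffic
\[
\hat B(\rho)=B_0+\av{\rho e^{-\rho t(\rho)}} .
\]
We write $\x$ in place of $\rho^\x$ in such expressions. Lowering $\rho$ raises $t(\rho)$, so $\underline t\le t(\rho)\le\overline t$, where $\underline t=t(\{0,\nu\})$ and $\overline t=t(\lambda)$. Since $F_\rho$ is strictly increasing, dominated convergence shows that $t(\rho)$ and $\hat B(\rho)$ are continuous under a.e.\ convergence of profiles.

Define
\[
\xi_t(\tau)=\sum_iS_i\lambda_i(\tau)e^{-\lambda_i(\tau)t}.
\]
Theorem 2 of \cite{maggi} states that, for equal sizes, the condition
\begin{equation}\label{eq:old}
\xi_t'(\tau)<0\quad\text{for all }t\in[\underline t,\overline t],\ \tau\in[0,1]
\end{equation}
implies $\hat B(\x')<\hat B(\x)$ for all common splits $\x\subsetneq\x'$.

\section{Exact Effect of Chunk Sub-Splitting}

This section concerns the actual traffic $B$. We first treat general workloads and then specialize to the IRM.

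\subsection{Arbitrary Workloads}

Later chunks are requested less often than earlier ones. The effect of refinement depends on whether they are also \emph{missed} less often.

\begin{theorem}\label{th:exact}
Fix any workload and consider common splits.
\begin{itemize}
\item[(a)] If $\mu_k(\x')$ is non-increasing in $k$, then $B(\x')\le B(\x)$ for every $\x\subset\x'$. The inequality is strict if $\mu_k(\x')$ is strictly decreasing and $\x\ne\x'$.
\item[(b)] For every $\x$ and $1\le k<N$, as $\delta\downarrow0$,
\begin{multline*}
B(\x\cup\{x_k-\delta\})-B(\x)\\=\delta\big(\mu_{k+1}(\x)-\mu_k(\x)\big)+o(\delta).
\end{multline*}
\end{itemize}
Consequently, $B(\x')\le B(\x)$ holds for all $\x\subset\x'$ if and only if $\mu_1(\x)\ge\dots\ge\mu_N(\x)$ holds for every $\x$.
\end{theorem}

Both parts use only the miss counters of a single split. If these counters are non-increasing, no coarser split does better on the same workload. If they increase somewhere, part (b) locates a harmful cut.

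\subsection{Independent Requests}

We now express the criterion through popularity and retention. The \emph{$n$-fold catalog} has $n$ copies of each video $i$, each of popularity $p_i/n$, and a cache of size $nC$. Copies inherit the split of their original. Replication leaves $\hat B$ unchanged, and we denote the actual traffic by $B_n$. For the original catalog, define
\[
\gamma=\inf\frac{\xi_t(u)-\xi_t(v)}{v-u},
\]
where the infimum is over $0\le u<v<\nu$ and $t(\{0,u,v,\nu\})\le t\le\overline t$.

\begin{theorem}\label{th:irm}
Assume the IRM.
\begin{itemize}
\item[(a)] If $\gamma>0$, there is $n_0$ such that $B_n(\x')<B_n(\x)$ for all $n\ge n_0$ and all common splits $\x\subsetneq\x'$.
\item[(b)] If $\gamma<0$, then for every large $n$ there are common splits $\x\subset\x'$ with $B_n(\x')>B_n(\x)$.
\item[(c)] In all cases, $B_n(\x)\to\hat B(\x)$ uniformly over all splits, common or not.
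\end{itemize}
\end{theorem}

By compactness, \eqref{eq:old} implies $\gamma>0$. Thus the conclusion of \cite{maggi} holds for the actual algorithm in large catalogs, with one $n_0$ for all refinements, however small. Lemma~\ref{le:conc} gives the explicit finite-size estimate behind this. Part (c) is a limit of the familiar kind \cite{fagin,jiang}. We record it to transfer strict inequalities from $\hat B$ to $B_n$.

The experiments in \cite{maggi} suggested that \eqref{eq:old} fails only for very small caches. In fact both the condition and the conclusion fail when the cache is large enough.

\begin{corollary}\label{co:large}
Assume the IRM, with $R_i'(0)<0$ for some $i$. Then $\gamma<0$ whenever $p_M\overline t>1$, and hence for all $C$ close enough to $V$.
\end{corollary}

\subsection{How Much Can Be Lost}

The harmful cuts of Theorem~\ref{th:exact} are thin and cost little. Ordinary cuts can cost much more.

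\begin{proposition}\label{pr:loss}
For every $A>0$ there is an IRM instance with $S_i=1$, $R_i(\tau)=1-\tau$ and $\nu=1$ in which
\[
B(\{0,\tfrac12,1\})>A\cdot B(\{0,1\}),
\]
and in which the same inequality holds for $\hat B$.
\end{proposition}

Hence chunk-LRU with two equal chunks can be worse than whole-file LRU by any factor.

\section{Optimal Chunking under Che's Approximation}

We now assume the IRM and study $\hat B$. We use the quantities
\[
\beta(\rho)=\frac{\av{\rho^2e^{-\rho t(\rho)}}}{\av{\rho e^{-\rho t(\rho)}}},\qquad
\varphi_{t,\beta}(z)=(z-\beta)e^{-zt}.
\]
Here $\beta(\rho)=-\partial\hat B/\partial C$ is the traffic saved per unit of extra cache. Up to a constant, $\varphi_{t,\beta}(z)$ is the traffic of a byte requested at rate $z$, plus the price of the space that it occupies. This function increases strictly up to $z=\beta+1/t$ and decreases strictly afterwards.

\subsection{A Weaker Sufficient Condition}

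Condition \eqref{eq:old} gives no credit for the space that refinement frees. The next result does.

\begin{theorem}\label{th:beta}
For any two profiles $\rho,\rho'$, with $\varphi=\varphi_{t(\rho),\beta(\rho')}$,
\begin{equation}\label{eq:key}
\hat B(\rho)-\hat B(\rho')\ge\av{\varphi(\rho)-\varphi(\rho')}.
\end{equation}
In particular, common splits $\x\subsetneq\x'$ satisfy $\hat B(\x')<\hat B(\x)$ whenever
\begin{equation}\label{eq:new}
\xi_{t(\x)}(\tau)-\beta(\x')\sum_iS_ie^{-\lambda_i(\tau)t(\x)}
\end{equation}
is strictly decreasing in $\tau\in[0,\nu)$.
\end{theorem}

The subtracted term in \eqref{eq:new} is non-decreasing in $\tau$, so this hypothesis follows from \eqref{eq:old}.

\subsection{Removing the Condition}

Given a split $\x'$ and $a\in(0,\nu]^M$, let $\x'|a$ be the split in which video $i$ has the single \emph{head chunk} $[0,a_i)$ and keeps all the cuts of $\x'$ beyond $a_i$. With suitable heads, every refinement is safe.

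\begin{theorem}\label{th:head}
Let every $R_i$ be strictly decreasing, and let $\x\subset\x'$ be any splits. There are $a_i\in[x_{i,1},\nu]$ such that $\x'|a$ has no more chunks than $\x'$ and
\[
\hat B(\x'|a)\le\hat B(\x).
\]
The inequality holds for the traffic of each video separately. The total decreases strictly if, in some video, $\x'$ has a new cut beyond the first chunk of $\x$.
\end{theorem}

\subsection{Optimal Performance of Chunk-LRU}

The best heads can be computed. For $t>0$ and $\beta\in\mathbb R$, let $d_i$ be the largest root $d\ge0$ of
\[
d=(p_i-\beta)(1-e^{-dt}),
\]
and let $a_i=\max\{\tau\in[0,\nu]:p_i-\lambda_i(\tau)\le d_i\}$. Define
\[
\rho^{t,\beta}_i(\tau)=\begin{cases}p_i,&\tau<a_i,\\ \lambda_i(\tau),&\tau\ge a_i.\end{cases}
\]
This profile describes one head chunk followed by infinitesimal chunks. For strictly decreasing $R_i$, the head is nonempty exactly when $p_i>\beta+1/t$.

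\begin{theorem}\label{th:opt}
Let every $R_i$ be strictly decreasing, and let $\x$ range over all file-dependent splits.
\begin{itemize}
\item[(a)] The optimal traffic is
\[
\inf_\x\hat B(\x)=\min_{t,\beta}\big\{\hat B(\rho^{t,\beta}):\ F_{\rho^{t,\beta}}(t)=C\big\}.
\]
\item[(b)] Infinitesimal chunking is optimal, i.e., $\inf_\x\hat B(\x)=\hat B(\lambda)$, if and only if
\begin{equation}\label{eq:iff}
p_1\le\beta(\lambda)+1/\overline t .
\end{equation}
\end{itemize}
\end{theorem}

For each $\nu$, the search over all cuts of all videos thus reduces to two variables and one constraint. By Theorem~\ref{th:irm}(c), its value is also $\lim_n\inf_\x B_n(\x)$. The heads depend on $p_i$ and $R_i$, so this optimum serves as a benchmark, like the one in \cite{maggi}.

\subsection{A Worked Example}\label{sec:ex}

Take videos of equal size and equal popularity $p$, with $R_i(\tau)=1-\tau$ and $\nu=1$. With $z=p\overline t$, we have $C/V=1-(1-e^{-z})/z$.

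Condition \eqref{eq:old} holds exactly when $z<1$, that is, when $C/V<1/e$. In large catalogs every common sub-split then lowers the actual traffic. For $C/V>1/e$, some sub-split raises it, by Corollary~\ref{co:large}.

Infinitesimal chunking remains optimal for $\hat B$ well beyond this point. Since $\beta(\lambda)\overline t=\int_0^zs^2e^{-s}ds/\int_0^zse^{-s}ds$, condition \eqref{eq:iff} reads $(3-z)e^z\ge2z+3$. This holds up to $z\approx2.15$, or $C/V\approx0.59$.

Finally, let $1<z\le1.1$. By the Cauchy--Schwarz inequality, every profile has $\beta(\rho)\ge e^{-z}\av{\rho}/V\ge pe^{-z}/2$. Hence
\[
\beta(\x')+1/t(\x)\ge p\,(e^{-z}/2+1/z)>p,
\]
and Theorem~\ref{th:beta} shows that every common sub-split lowers $\hat B$. In this range Che's approximation predicts that refinement always helps, although the actual algorithm has harmful refinements for every large $n$. The reason is that the space freed by a thin cut is too small to save any chunk from eviction.

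\section{Conclusions}

When sessions watch prefixes and are served one at a time, the order of the chunk miss rates determines whether refining a common split is always safe. In large replicated catalogs with independent requests, the sign of a nonzero $\gamma$ decides the question. Under Che's approximation with strictly decreasing retention rates, the best file-dependent split gives sufficiently popular videos one head chunk and cuts everything else as finely as possible.

We have not settled the boundary case $\gamma=0$, the best \emph{common} split when refinement can hurt, or the case of interleaved sessions.

\section{Appendix}

\subsection{The Miss Rule}

Let $\lceil y\rceil_j$ be the first cut of video $j$ at or after $\min(y,\nu)$. Let $(i,b)$ be the tagged session and $u\in[0,\nu)$, not necessarily a cut. Let $(i,b')$ be the latest earlier session of video $i$ with $b'>u$. For $j\ne i$, let $b_j^*$ be the largest watch-time of video $j$ between these two sessions, or $0$ if there is none. Set
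\[
D_\x(u)=S_i\lceil b'\rceil_i+\sum_{j\ne i}S_j\lceil b_j^*\rceil_j ,
\]
with $D_\x(u)=\infty$ if $(i,b')$ does not exist. Define
\[
m_i^\x(u)=\Pr\big(\text{tagged video is }i,\ b>u,\ D_\x(u)>C\big).
\]

\begin{lemma}\label{le:miss}
We have $\mu_{i,k}(\x)=m_i^\x(x_{i,k-1})$. If $\x\subset\x'$, then $m_i^{\x'}\le m_i^\x$ on $[0,\nu)$.
\end{lemma}

\begin{proof}
While a chunk is cached, so is every chunk used more recently. It is evicted only when it is the oldest one and the incoming chunk does not fit. Therefore a repeated request misses exactly when the distinct chunks requested since the previous one, the chunk itself included, have total size above $C$.

Apply this to the chunk starting at $u=x_{i,k-1}$. Its previous request was made by $(i,b')$. Since then, video $j\ne i$ has contributed its prefix up to $\lceil b_j^*\rceil_j$. In video $i$, session $(i,b')$ contributed $[u,\lceil b'\rceil_i)$ and the tagged session contributed $[0,u)$. Intermediate sessions of video $i$ stay within $[0,u)$. The total is $D_\x(u)$.

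For the second claim, $b'$ and the $b_j^*$ do not depend on the split, and adding cuts can only lower their roundings.
\end{proof}

\subsection{Proof of Theorem \ref{th:exact}}

\begin{proof}
Put $m^\x=\sum_iS_im_i^\x$. By \eqref{eq:B} and Lemma~\ref{le:miss},
\begin{equation}\label{eq:Bint}
B(\x)=B_0+\int_0^\nu m^\x(\lfloor\tau\rfloor_\x)\,d\tau .
\end{equation}

(a) Since $m^\x\ge m^{\x'}$,
\[
B(\x)-B(\x')\ge\int_0^\nu\big[m^{\x'}(\lfloor\tau\rfloor_\x)-m^{\x'}(\lfloor\tau\rfloor_{\x'})\big]d\tau .
\]
Both $\lfloor\tau\rfloor_\x\le\lfloor\tau\rfloor_{\x'}$ are cuts of $\x'$. The integrand therefore equals $\mu_k(\x')-\mu_l(\x')$ with $k\le l$. If $\x\ne\x'$, then $k<l$ on an interval. Both claims follow.

(b) Let $\x'=\x\cup\{x_k-\delta\}$. All finite values of $D_\x$ belong to the finite set $\{\sum_jS_jy_j:y_j\in\x\}$. Choose $g>0$ such that this set does not meet $(C,C+g)$, and let $\delta<\min(\Delta x_k,\,g/\sum_jS_j)$.

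The new cut lowers each rounding by at most $\delta$. Hence $D_\x(u)$ decreases by less than $g$, and the event $D_\x(u)>C$ is unchanged. Thus $m^{\x'}=m^\x$, and \eqref{eq:Bint} gives
\[
B(\x')-B(\x)=\delta\big[m^\x(x_k-\delta)-m^\x(x_{k-1})\big].
\]

It remains to show that $m^\x(x_k-\delta)\to m^\x(x_k)=\mu_{k+1}(\x)$. Almost surely no session stops exactly at $x_k$. If $b<x_k$, the indicators defining both quantities vanish for small $\delta$. Suppose that $b>x_k$. Either the past is finite or, by Poincar\'e recurrence, it almost surely contains a session of the same video that goes beyond $x_k$. In both cases only finitely many sessions are involved, so $D_\x(x_k-\delta)=D_\x(x_k)$ for small $\delta$. Bounded convergence proves (b).

The final equivalence follows from (a) in one direction and from (b) in the other.
\end{proof}

\subsection{Proof of Theorem \ref{th:irm}}

We need to control the increments of the approximation error as well as its size.

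\begin{lemma}\label{le:conc}
Assume the IRM. Let $\x$ be any split, and let $K>0$ satisfy $K+S<\min(C,V-C)$. Define $t_\pm$ by $F_\x(t_\pm)=C\pm(K+S)$, and put
\begin{align*}
\varepsilon&=\ln(t_+/t_-)+4e^{-K^2/(4SC)},\\
e_i(u)&=m_i^\x(u)-\lambda_i(u)e^{-\lambda_i(u)t(\x)}.
\end{align*}
Then, for $0\le u<v<\nu$, we have $|e_i(u)|\le\varepsilon\lambda_i(u)$ and
\[
|e_i(u)-e_i(v)|\le\varepsilon\big(\lambda_i(u)-\lambda_i(v)\big).
\]
\end{lemma}

\begin{proof}
Place the past sessions at the points of a unit-rate Poisson process, with the tagged session at time $0$. Let $W_j(s)=S_j\lceil y\rceil_j$, where $y$ is the largest watch-time of video $j$ in $[-s,0)$, or $0$ if there is none. The processes $W_j$ are independent and non-decreasing, with values in $[0,S]$. For $\tau<\nu$ we have $\lceil y\rceil_j>\tau$ exactly when $y>\lfloor\tau\rfloor_\x$. Hence $W=\sum_jW_j$ has mean $F_\x$. Define
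\[
T_i(y)=\inf\Big\{s:\ S_i\lceil y\rceil_i+\sum_{j\ne i}W_j(s)>C\Big\}.
\]
Below, $e^{-z}$ and $ze^{-z}$ are read as $0$ at $z=\infty$.

\emph{An exact formula.} Write $\ell=\lambda_i(u)$. The age of the session $(i,b')$ is exponential with rate $\ell$, and is independent of $b'$ and of the other videos. Up to a null event, $D_\x(u)>C$ means that this age exceeds $T_i(b')$. With $Y$ an independent watch-time of video $i$, we get
\begin{equation}\label{eq:m}
m_i^\x(u)=p_i\,\E\big[\mathbf 1_{\{Y>u\}}e^{-\ell T_i(Y)}\big].
\end{equation}
Conditioning on $\lceil Y\rceil_i$ turns \eqref{eq:m} into a finite sum of Laplace transforms evaluated at $\ell>0$. Their coefficients are continuous in $u$ and $C^1$ between cuts. The same therefore holds for $m_i^\x$, and between cuts
\begin{multline}\label{eq:dm}
(m_i^\x)'(u)=\lambda_i'(u)\Big(\E e^{-\ell T_i(u)}\\-\E\big[\ell T_i(Y)e^{-\ell T_i(Y)}\mid Y>u\big]\Big).
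\end{multline}

\emph{Concentration.} A sum $Z$ of independent $[0,S]$-valued variables with mean $F$ satisfies \cite[Theorem 2.3]{mcd}
\begin{align*}
\Pr(Z\ge F+K)&\le e^{-K^2/(2S(F+K/3))},\\
\Pr(Z\le F-K)&\le e^{-K^2/(2SF)}.
\end{align*}
So, outside an event of probability at most $\eta=2e^{-K^2/(4SC)}$, we have $W(t_-)\le C-S$ and $W(t_+)>C+S$. These two inequalities imply $t_-\le T_i(y)\le t_+$ for all $i$ and $y$.

\emph{Comparison.} The functions $e^{-z}$ and $ze^{-z}$ take values in $[0,1]$. They are $\frac12$-Lipschitz in $\ln z$, because $ze^{-z}$ and $|z(1-z)|e^{-z}$ are below $\frac12$. Replacing $T_i$ by $t=t(\x)\in[t_-,t_+]$ thus changes each expectation in \eqref{eq:dm} by at most $\frac12\ln(t_+/t_-)+\eta=\varepsilon/2$. After this replacement, the right side is $\lambda_i'(u)(1-\ell t)e^{-\ell t}$, the derivative of $\lambda_i(u)e^{-\lambda_i(u)t}$. Hence $|e_i'|\le\varepsilon|\lambda_i'|$ between cuts, and integration gives the bound on increments. The same replacement in \eqref{eq:m} bounds $e_i(u)$.
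\end{proof}

\begin{proof}[Proof of the theorem]
Apply Lemma~\ref{le:conc} to the $n$-fold catalog with $K=\sqrt{4SCn\ln n}$. The second term of $\varepsilon$ is then $4/n$. After time is divided by $n$, the times $t_\pm$ solve $F_\x(t_\pm)=C\pm(K+S)/n$ in the original catalog. For every split, $t(\x)\in[\underline t,\overline t]$ and
\[
F_\x'(s)\ge e^{-p_1(\overline t+1)}\av\lambda>0\qquad(0\le s\le\overline t+1).
\]
Therefore $\varepsilon\le\varepsilon_n=O(\sqrt{\ln n/n})$, uniformly in $\x$. Summing the bounds on $e_i$ gives $|B_n(\x)-\hat B(\x)|\le S\varepsilon_n$, which proves (c).

Let $L$ be a Lipschitz constant of $\sum_iS_i\lambda_i$. Summing the bounds on increments shows that, in the $n$-fold catalog,
\begin{equation}\label{eq:inc}
\Big|\frac{m^\x(u)-m^\x(v)}{v-u}-\frac{\xi_{t(\x)}(u)-\xi_{t(\x)}(v)}{v-u}\Big|\le L\varepsilon_n .
\end{equation}

(a) Let $u<v<\nu$ be consecutive cuts of a common split $\x'$. Then $t(\{0,u,v,\nu\})\le t(\x')\le\overline t$. Once $L\varepsilon_n<\gamma$, inequality \eqref{eq:inc} shows that $\mu_k(\x')$ is strictly decreasing for every $\x'$. Theorem~\ref{th:exact}(a) applies.

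(b) Choose $u,v,t$ in the range defining $\gamma$ with $\xi_t(u)<\xi_t(v)$. Starting from $\{0,u,v,\nu\}$, add the points of a fine grid one at a time, sliding each into place from the cut on its left. The characteristic time varies continuously along this path, and ends as close to $\overline t$ as we wish. Hence some common split $\x$ containing $u$ and $v$ has $t(\x)$ close enough to $t$ that $\xi_{t(\x)}(u)<\xi_{t(\x)}(v)$. By \eqref{eq:inc}, $m^\x(u)<m^\x(v)$ for all large $n$. Then $\mu_k(\x)<\mu_{k+1}(\x)$ for some $k$, and Theorem~\ref{th:exact}(b) applies.
\end{proof}

\subsection{Proof of Corollary \ref{co:large}}

\begin{proof}
If $p_M\overline t>1$, then
\[
\xi_{\overline t}'(0)=\sum_iS_ip_iR_i'(0)(1-p_i\overline t)e^{-p_i\overline t}>0.
\]
Take $u=0$, $t=\overline t$ and $v$ small in the definition of $\gamma$. Finally, $\overline t\to\infty$ as $C\uparrow V$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:loss}}

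\begin{proof}
Multiplying all $p_i$ by a constant does not change ratios of $\hat B$, so we use unnormalized popularities. Take $H\ge2$ videos of popularity $1$ and $J$ videos of popularity $1/J$. Let $L=\ln H$ and $C=H+L$, and let $J\to\infty$. The functions $F_\x$ converge to strictly increasing limits, so the characteristic times and the traffic converge too.

For whole files, the limiting equation is $t-He^{-t}=L$. Hence $t>L$, and the traffic is $1+He^{-t}<2$.

For two halves, put $Z(t)=\frac H2(e^{-t}+e^{-t/2})$. The limiting equation is $\frac34t-Z(t)=L$. Its left side is increasing. At $t=3L/2$ it is below $L$, because $Z(3L/2)>\frac12e^{L/4}>L/8$. The root therefore satisfies $t>3L/2$ and $Z(t)=\frac34t-L>L/8$. The traffic is
\[
\tfrac34+\tfrac H2e^{-t}+\tfrac H4e^{-t/2}>Z(t)/2>L/16 .
\]

The ratio thus exceeds $L/32$ for large finite $J$. Choose $H$ with $L>32A$, and pass to a large $n$-fold catalog by Theorem~\ref{th:irm}(c).
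\end{proof}

\subsection{Proof of Theorem \ref{th:beta}}

\begin{proof}
Write $t=t(\rho)$ and $t'=t(\rho')$. Since $\av{e^{-\rho t}}=\av{e^{-\rho't'}}=V-C$, every real $\beta$ satisfies
\begin{equation}\label{eq:lag}
\hat B(\rho)-\hat B(\rho')=\av{\varphi_{t,\beta}(\rho)-\varphi_{t',\beta}(\rho')}.
\end{equation}
Take $\beta=\beta(\rho')$. The function $g(z)=\int_0^{t'-t}e^{zs}ds$ is non-decreasing in $z$, for either sign of $t'-t$. Hence $(z-\beta)g(z)\ge(z-\beta)g(\beta)$, and
\begin{align*}
\av{\varphi_{t,\beta}(\rho')-\varphi_{t',\beta}(\rho')}
&=\av{\rho'e^{-\rho't'}(\rho'-\beta)g(\rho')}\\
&\ge g(\beta)\av{\rho'e^{-\rho't'}(\rho'-\beta)}=0 .
\end{align*}
Together with \eqref{eq:lag}, this gives \eqref{eq:key}.

For common splits, let $\Phi$ denote the function \eqref{eq:new}. The right side of \eqref{eq:key} is $\int_0^\nu[\Phi(\lfloor\tau\rfloor_\x)-\Phi(\lfloor\tau\rfloor_{\x'})]d\tau$, which is positive.
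\end{proof}

\subsection{Proof of Theorem \ref{th:head}}

\begin{proof}
Put $t=t(\x)$ and fix a video $i$. Let $r=\rho_i^\x$, and let $r_a$ be its profile under $\x'$ with head $[0,a)$. The occupancy
\[
h(a)=\int_0^\nu(1-e^{-r_at})\,d\tau
\]
is continuous in $a$. At $a=x_{i,1}$ we have $r_a\le r$, and at $a=\nu$ we have $r_a=p_i\ge r$. Choose $a=a_i\in[x_{i,1},\nu]$ with $h(a)=\int_0^\nu(1-e^{-rt})d\tau$. Doing so for every video gives $t(\x'|a)=t$. If $a_i$ is not already a cut of $\x'$, then the cut $x_{i,1}$ is removed, so the number of chunks does not grow.

Let $\ell=r(a)$, or the rate of the last chunk if $a=\nu$. Since $r$ is non-increasing,
\[
r_a\ge r\ge\ell\ \text{ on }[0,a),\qquad r_a\le r\le\ell\ \text{ on }[a,\nu).
\]
The function $\varphi=\varphi_{t,\ell-1/t}$ has its peak at $\ell$. Thus $\varphi(r_a)\le\varphi(r)$ everywhere, strictly where $r_a\ne r$. Integrating and using the equality of occupancies gives
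\[
\int_0^\nu r_ae^{-r_at}d\tau\le\int_0^\nu re^{-rt}d\tau .
\]

If $\x'$ has a new cut beyond $x_{i,1}$, then $h(x_{i,1})$ is strictly below the target value, so $a>x_{i,1}$. On $(x_{i,1},a)$ we then have $r_a=p_i>r$, and the inequality is strict.
\end{proof}

\subsection{Proof of Theorem \ref{th:opt}}

\begin{proof}
(a) The function $q(z)=z/(1-e^{-z})$ increases continuously from $q(0)=1$ to infinity, and
\[
d_it=q^{-1}\big(\max\{1,(p_i-\beta)t\}\big).
\]
Hence $d_i$ and $a_i$ are continuous in $(t,\beta)$. Uniformly in $t\in[\underline t,\overline t]$, all $a_i$ equal $0$ for $\beta\ge p_1$, and all equal $\nu$ for $\beta$ sufficiently negative.

Being unimodal, $\varphi_{t,\beta}$ attains its minimum over $[\lambda_i(\tau),p_i]$ at an endpoint. With $d=p_i-\lambda_i(\tau)$,
\begin{align*}
\varphi_{t,\beta}(p_i)\le\varphi_{t,\beta}(p_i-d)
&\iff d\le(p_i-\beta)(1-e^{-dt})\\
&\iff d\le d_i .
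\end{align*}
So $\rho^{t,\beta}$ minimizes $\varphi_{t,\beta}$ pointwise among all profiles.

Given a split $\x$, put $t=t(\x)$. As $\beta$ varies, $F_{\rho^{t,\beta}}(t)$ moves continuously between $F_\lambda(t)\le C$ and $F_{\{0,\nu\}}(t)\ge C$. Choose $\beta$ at which it equals $C$. The two profiles then have the same characteristic time, and \eqref{eq:lag} gives $\hat B(\x)\ge\hat B(\rho^{t,\beta})$.

Conversely, each $\rho^{t,\beta}$ is a pointwise limit of profiles of splits: keep the heads and refine the rest. Hence $\hat B(\rho^{t,\beta})\ge\inf_\x\hat B(\x)$. The minimum is attained because the constraint is closed, it forces $t\in[\underline t,\overline t]$, and $\beta$ may be restricted to a compact interval.

(b) Suppose that \eqref{eq:iff} holds. Since $t(\x)\le\overline t$, the function $\varphi_{t(\x),\beta(\lambda)}$ is increasing on $[0,p_1]$. Inequality \eqref{eq:key} with $\rho=\rho^\x$ and $\rho'=\lambda$ gives $\hat B(\x)\ge\hat B(\lambda)$. Fine grids approach equality.

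Suppose that \eqref{eq:iff} fails. Let $\rho^a$ equal $p_1$ on the head $[0,a)$ of video $1$, and $\lambda$ everywhere else. As $a\downarrow0$, we have $\beta(\rho^a)\to\beta(\lambda)$ and $\lambda_1(a)\to p_1$. For small $a$, the function $\varphi=\varphi_{\overline t,\beta(\rho^a)}$ is therefore strictly decreasing on $[\lambda_1(a),p_1]$. By \eqref{eq:key},
\[
\hat B(\lambda)-\hat B(\rho^a)\ge S_1\int_0^a\big[\varphi(\lambda_1(\tau))-\varphi(p_1)\big]d\tau>0 .
\]
Since $\rho^a$ is a limit of profiles of splits, $\inf_\x\hat B(\x)<\hat B(\lambda)$.
\end{proof}

\end{document}
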